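# Minimax rates of nonparametric filtering for strongly mixing signals in multiplicative gamma noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stationary signal with unknown distribution and values in $[a,b]\subset(0,\infty)$ is observed in multiplicative gamma noise of known shape. We study how closely the optimal nonlinear filter can be approached from $n$ observations, in time-averaged mean square, uniformly over the signals whose strong mixing coefficients satisfy $\alpha(k)\le Au_k$, where $u_k>0$. The minimax risk tends to zero for every $A$ if and only if $\liminf u_k^{1/k}=0$. In particular, no geometric mixing rate is sufficient. Let $u_k=e^{-\varphi(k)}$, where $\varphi(k)/k\ge1$ is nondecreasing and grows at most polynomially, and let $A$ be large enough. Then the minimax risk has the exact order $k_n/\ln n$, where $k_n$ is the first lag with $u_k\le1/n$. One filter, with no bandwidth and no knowledge of the mixing rate, attains all these orders.

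## 1. Introduction

The theory of nonparametric signal estimation aims to reproduce the optimal filter when the distribution of the signal is unknown. In multiplicative models with positive signals this filter can be expressed through the conditional density of an observation given the earlier ones; see Dobrovidov, Koshkin and Vasiliev (2012) and Dobrovidov (2016). For this purpose Dobrovidov and Markovich (2014) studied gamma kernel estimates of a density derivative. They named two further tasks, dependent data and a data-based bandwidth, which together were to give an automatic method of signal estimation.

The usual dependence condition in this theory is strong mixing. Under it, kernel estimates of a density derivative and of the logarithmic derivative were studied by Markovich (2016) and by Dobrovidov and Koshkin (2001). In a filter such estimates use a fixed number of past observations, as in Vasilyev and Dobrovidov (2015), whereas the optimal filter uses all of them.

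Other approaches also leave open how fast the optimal filter itself can be learned under strong mixing. The universal filters of Weissman et al. (2007) and Moon and Weissman (2008) are asymptotically optimal for a fixed finite-alphabet signal, with no rate over mixing classes. In prediction, the rates of Modha and Masry (1998) under geometric strong mixing require finite memory. Those of Sharan et al. (2018) and Han, Jiang and Wu (2024) rest on a bound for the information between past and future, as in finite hidden Markov models.

This paper answers the question for bounded signals in gamma noise. It determines which strong mixing rates permit a uniformly consistent filter, finds the exact order of the minimax risk for a wide range of rates, and gives an automatic filter that attains it. Geometric mixing leaves a risk that does not vanish, and even $\alpha(k)=O(e^{-k^2})$ gives only the rate $(\ln n)^{-1/2}$.

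## 2. Main results

Let
$$X_t=S_t\eta_t,\qquad t\in\mathbb Z .$$
The signal $(S_t)$ is strictly stationary with values in $[a,b]$, $0<a<b$. The noise variables $\eta_t$ are i.i.d., independent of the signal, and gamma distributed with shape $\kappa>0$ and scale 1. Given $S_t=s$, the density of $X_t$ is thus the gamma kernel
$$K_s(x)=\frac{x^{\kappa-1}e^{-x/s}}{s^\kappa\Gamma(\kappa)} .$$
The numbers $a,b,\kappa$ are known, and $C$ denotes constants that depend only on them. We write $\Lambda=(b/a)^\kappa$, $X_i^j=(X_i,\dots,X_j)$, KL for the Kullback–Leibler divergence and $I$ for mutual information.

The strong mixing coefficient of the signal is
$$\alpha(k)=\sup\{|\mathsf P(E\cap E')-\mathsf P(E)\mathsf P(E')|:\ E\in\sigma(S_{\le0}),\ E'\in\sigma(S_{\ge k})\}.$$
The coefficient $\beta(k)$ of absolute regularity is the total variation distance between the law of $(S_{\le0},S_{\ge k})$ and the product of its marginals.

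The optimal filter is $S_t^*=\mathsf E(S_t\mid X_1^t)$. The quality of a filter $\hat S_t=\hat S_t(X_1^t)$ is measured by
$$\mathrm{Risk}_n(\hat S)=\frac1n\sum_{t=1}^n\mathsf E(\hat S_t-S_t^*)^2=\frac1n\sum_{t=1}^n\big[\mathsf E(\hat S_t-S_t)^2-\mathsf E(S_t^*-S_t)^2\big].$$
For a positive sequence $u=(u_k)$, the minimax risk is
$$\mathcal R_n(u)=\inf_{\hat S}\ \sup\{\mathrm{Risk}_n(\hat S):\ \alpha(k)\le u_k\text{ for all }k\ge1\}.$$

We begin with one observation. For a distribution $P$ on $[a,b]$ let $f_P=\int K_s\,P(ds)$, and let $\mu_P(x)$ be the posterior mean. The optimal filtering equation takes the form
$$\mu_P(x)\,x^{1-\kappa}f_P(x)=\int_x^\infty y^{1-\kappa}f_P(y)\,dy. \tag{1}$$

**Lemma 1** (filtering error). *For all distributions $P,Q$ on $[a,b]$,*
$$\int(\mu_P-\mu_Q)^2f_P\,dx\le C\,\mathrm{KL}(f_P\|f_Q).$$

For Gaussian noise, inequalities of this kind hold with logarithmic factors; see Jiang and Zhang (2009) and Chen and Wu (2026). All proofs are given in the Appendix.

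Next we bound $J_\tau=I(X_{\le0};X_1^\tau)$. Its use as the price of forgetting the past follows Sharan et al. (2018) and Han, Jiang and Wu (2024).

**Lemma 2** (past and future). *For all $k,\tau\ge1$,*
$$J_\tau\le k\ln\Lambda+\min\big\{\Lambda^\tau\sqrt{2\alpha(k)},\ \ln2+\beta(k)\,\tau\ln\Lambda\big\}.$$

To define the filter, generate an auxiliary signal at times $t\ge1$ as follows.

1. Choose $\tau\ge1$ with probability $2^{-\tau}$.
2. Choose uniformly a list of $M=\lceil\Lambda^{2\tau}\rceil$ words of length $\tau$ over the grid $\{a(b/a)^{i/\tau}:1\le i\le\tau\}$.
3. Concatenate independent blocks. Each is $(b,\dots,b)$ with probability $1/2$, and otherwise a uniformly chosen word of the list.

Let $\mathsf U$ be the law of this signal and its noisy observations, and put
$$\hat S_t=\mathsf E_{\mathsf U}(S_t\mid X_1^t). \tag{2}$$
This filter depends only on $a,b,\kappa$. Its analysis uses the mixture bound of Yang and Barron (1999) and the random covering idea of Wyner (1975).

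**Theorem 1** (upper bound). *For every stationary signal in $[a,b]$ and all $n\ge2$, $k\ge1$, the filter (2) satisfies*
$$\mathrm{Risk}_n(\hat S)\le\frac{Ck}{\min\{\ln n,\ \ln(1/\alpha(k))\}},\qquad \mathrm{Risk}_n(\hat S)\le C\Big(\frac k{\ln n}+\beta(k)\Big). \tag{3}$$

The main result is that the first bound cannot be improved. Consider functions $\varphi$ on the positive integers such that, for some $\gamma\ge1$,
$$\varphi(1)\ge1,\qquad \varphi(k)/k\ \text{ is nondecreasing},\qquad \varphi(k)=O(k^\gamma), \tag{4}$$
and put $k_n=\min\{k:\varphi(k)\ge\ln n\}$.

**Lemma 3** (least favourable signals). *Assume (4). There are $c_\gamma>0$, depending only on $a,b,\kappa,\gamma$, and $A_0$, depending also on $\varphi$, with the following property. For every large $n$ there is a finite family of stationary signals with values in $\{a,b\}$, each satisfying*
$$\alpha(k)\le A_0e^{-\varphi(k)}\ \ (k\ge1),\qquad \tfrac13\le\mathsf P(S_t=b\mid X_1^{t-1})\le\tfrac23,$$
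*such that for a uniformly chosen index $F$ of the family*
$$I(F;X_1^n)\ge c_\gamma\,nk_n/\ln n .$$

These signals carry random data and sparse parity checks. Some checks reveal values of an unknown function of about $\ln n$ data bits, at arguments that almost never repeat. The others form a hierarchical error-correcting code, which makes the data readable through the noise. The difficulty is to keep this structure from violating the mixing bound at any lag. A combination of checks that links past and future is either erased by data in the gap, or depends on so many bits on both sides that it is nearly uncorrelated with every product of a past and a future event.

The decoding is analysed scale by scale in the manner of Gács (1986). The correlation bound uses the repeated Cauchy–Schwarz argument of Babai, Nisan and Szegedy (1992). Related in spirit are the strongly mixing sequences of Bradley (1986) and Burton, Denker and Smorodinsky (1996), whose remote past and future determine the present.

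**Theorem 2** (minimax risk). *Assume (4) and let $A\ge A_0$. Then for all large $n$*
$$c'_\gamma\,\frac{k_n}{\ln n}\le\mathcal R_n(Ae^{-\varphi})\le C\,\frac{k_n}{\ln n},$$
*where $c'_\gamma>0$ depends only on $a,b,\kappa,\gamma$. The filter (2) attains the upper bound.*

The lower bound uses only that the noise is memoryless and that the laws of an observation under $a$ and $b$ are different but not mutually singular. It therefore holds for additive Gaussian noise as well.

**Theorem 3** (criterion). *Let $u_k>0$ be arbitrary. Then $\mathcal R_n(Au)\to0$ for every $A>0$ if and only if*
$$\liminf_{k\to\infty}u_k^{1/k}=0 .$$
*In contrast, the risk of (2) tends to zero uniformly over $\{\beta(k)\le u_k\text{ for all }k\}$ whenever $u_k\to0$.*

## 3. Examples

The table gives the order of the minimax risk for large fixed $A$ and $n\to\infty$. The first line follows from the second by inclusion of the classes.

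| Bound on $\alpha(k)$ | Order of the minimax risk |
|---|---|
| $Ak^{-p}$, or $Ae^{-k^\gamma}$ with $0<\gamma<1$ | $1$ |
| $Ae^{-ck}$, $c\ge1$ | $1/c$ |
| $A(ek)^{-k}$ | $1/\ln\ln n$ |
| $Ae^{-k^\gamma}$, $\gamma>1$ | $(\ln n)^{-1+1/\gamma}$ |

In the second line the implied constants do not depend on $c$. The risk that remains as $n\to\infty$ is thus proportional to the mixing time $1/c$. In the last line with $\gamma=2$, reaching risk $\varepsilon$ requires $\ln n$ of order $\varepsilon^{-2}$.

## 4. Conclusions

For bounded signals in multiplicative gamma noise there is an automatic filter that has the minimax order on all the strong mixing classes of Theorem 2. This order is never a negative power of $n$. Hence no choice of kernel, bandwidth or memory length can transfer the power rates of density derivative estimation to the optimal filter uniformly over these classes. Uniform consistency needs strong mixing faster than every geometric rate along a subsequence of lags, while any rate of absolute regularity is enough.

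The filter (2) is not computationally efficient. The exact risk for small $A$, for $\varphi$ of superpolynomial growth, and under absolute regularity is not determined here.

## Appendix: Proofs of the statements

### Proof of Lemma 1

Put $\Delta=x^{1-\kappa}(f_P-f_Q)$ and $h=x^{1-\kappa}(f_P+f_Q)$. Equation (1), which follows from $\int_x^\infty e^{-y/s}dy=se^{-x/s}$, gives
$$(\mu_P-\mu_Q)h=2\int_x^\infty\Delta\,dy-(\mu_P+\mu_Q)\Delta .$$
The function $h$ is a positive mixture of the functions $e^{-x/s}$ with $s\le b$. Hence $h(y)\le h(x)e^{-(y-x)/b}$ for $y\ge x$, and the Cauchy–Schwarz inequality yields
$$\Big(\int_x^\infty\Delta\,dy\Big)^2\le2b\,h(x)\int_x^\infty\frac{\Delta^2(y)}{h(y)}e^{-(y-x)/(2b)}dy .$$
Splitting at $y/2$ shows that $\int_0^yx^{\kappa-1}e^{-(y-x)/(2b)}dx\le Cy^{\kappa-1}$. By Fubini's theorem,
$$\int(\mu_P-\mu_Q)^2h\,x^{\kappa-1}dx\le C\int\frac{\Delta^2}{h}x^{\kappa-1}dx=C\int\frac{(f_P-f_Q)^2}{f_P+f_Q}dx .$$
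The last integral is at most $2\int(\sqrt{f_P}-\sqrt{f_Q})^2dx\le2\,\mathrm{KL}(f_P\|f_Q)$. □

### Proof of Lemma 2

We have
$$K_s\le(s'/s)^\kappa K_{s'}\qquad(s\le s'). \tag{5}$$
So, whatever the law of the signal, the density of $j$ observations is at most $\bar K_j=\Lambda^jK_b^{\otimes j}$. Their information about any variable independent of their noise is therefore at most $j\ln\Lambda$, also conditionally on other such variables. This settles the case $k>\tau$. For $k\le\tau$, data processing and the chain rule give
$$J_\tau\le I(S_{\le0};X_1^\tau)\le k\ln\Lambda+I(S_{\le0};X_k^\tau).$$

Let $j=\tau-k+1$ and write the conditional density of $X_k^\tau$ given $S_{\le0}$ as $U(x)\bar K_j(x)$. Here $U(x)$ is the conditional expectation of a $[0,1]$-valued function of $S_{\ge k}$, so $\mathsf E|U-\mathsf EU|\le2\alpha(k)$. The function $\psi(u)=u\ln u$ has $\int_0^1\psi'^2du=1$, so $|\psi(u)-\psi(u')|\le|u-u'|^{1/2}$ on $[0,1]$. Therefore
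$$I(S_{\le0};X_k^\tau)=\int[\mathsf E\psi(U)-\psi(\mathsf EU)]\bar K_j\,dx\le\Lambda^\tau\sqrt{2\alpha(k)} .$$

By the coupling lemma of Berbee (1979), there is a copy $\tilde S$ of $S_k^\tau$, independent of $S_{\le0}$, such that $\iota=\mathbf 1\{\tilde S\ne S_k^\tau\}$ has mean at most $\beta(k)$. Take the noise independent of this coupling. Then
$$I(S_{\le0};X_k^\tau)\le I(S_{\le0};X_k^\tau,\iota\mid\tilde S)\le\ln2+I(S_{\le0};X_k^\tau\mid\tilde S,\iota).$$
The last conditional information is zero on $\{\iota=0\}$ and at most $\tau\ln\Lambda$ on $\{\iota=1\}$. □

### Proof of Theorem 1

Apply Lemma 1 to the conditional laws of $S_t$ given $X_1^{t-1}$ under $\mathsf P$ and $\mathsf U$. By the chain rule,
$$\mathrm{Risk}_n(\hat S)\le\frac Cn\,\mathrm{KL}(\mathsf P_{X_1^n}\|\mathsf U_{X_1^n}).$$

Fix $\tau$ and let $p$ be the density of $X_1^\tau$. Draw $M$ independent copies of $S_1^\tau$, and let $\hat p$ be the average of the corresponding observation densities. By Chebyshev's inequality,
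$$\mathsf P\big(\hat p(x)<p(x)/2\big)\le\frac{4\bar K_\tau(x)}{Mp(x)} .$$
Since $p\le\Lambda^\tau K_b^{\otimes\tau}$, it follows that
$$\mathsf E\int p\ln\frac p{\hat p+K_b^{\otimes\tau}}\,dx\le\ln2+\frac{4\Lambda^\tau\tau\ln\Lambda}M\le\ln2+4 .$$

Fix a list that satisfies this bound and round its entries up to the grid. By (5), the observation density $q$ of one block generated from the rounded list satisfies $q\ge(\hat p+K_b^{\otimes\tau})/(2\Lambda)$. Thus $\mathrm{KL}(p\|q)\le C$.

This value of $\tau$ and this list have $\mathsf U$-probability $2^{-\tau}\tau^{-M\tau}$. The chain rule over blocks now gives
$$\mathrm{KL}(\mathsf P_{X_1^n}\|\mathsf U_{X_1^n})\le\tau\ln2+M\tau\ln\tau+\lceil n/\tau\rceil(J_\tau+C).$$
If $1\le\tau\le\ln n/(4\ln\Lambda)$, then $M\le2\sqrt n$, and so $\mathrm{Risk}_n(\hat S)\le C(J_\tau+1)/\tau$.

Take $\tau=\lfloor\min\{\ln n,\ln(1/\alpha(k))\}/(4\ln\Lambda)\rfloor$ for the first bound in (3), and $\tau=\lfloor\ln n/(4\ln\Lambda)\rfloor$ for the second. Lemma 2 gives both. If the chosen $\tau$ is zero, use $\mathrm{Risk}_n(\hat S)\le(b-a)^2$. □

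### Proof of Lemma 3

Fix $\nu=\lceil14\gamma\rceil$, and then a large integer $m$ depending only on $a,b,\kappa,\gamma$. Below, $c$ denotes positive constants depending only on $a,b,\kappa$. A sequence is called $d$-dependent if, for every $t$, its parts at times $\le t$ and $>t+d$ are independent.

**1) The frame.** We need a stationary $m^4$-dependent random set $T\subset\mathbb Z$ whose consecutive points are at distance $m$ or $m+1$.

Holroyd and Liggett (2016, Corollary 6) proved that every non-lattice shift of finite type supports a stationary process that is $d$-dependent for some $d$. Non-lattice means that the possible return times of some allowed word have greatest common divisor 1. Applied to binary sequences without $11$ and $000$, this gives a stationary $d$-dependent set $W$ with gaps 2 and 3.

Put $T_0=\mathbb Z$. Obtain $T_{s+1}$ by numbering the points of $T_s$ consecutively and keeping those whose number lies in an independent copy of $W$. By induction, $T_s$ is stationary, has gaps in $[2^s,3^s]$, and is $d3^s$-dependent. Indeed, an interval of length $d3^s$ contains at least $d$ points of $T_s$. Given $T_s$, the parts of $T_{s+1}$ on its two sides are therefore independent, and the law of each depends only on $T_s$ on that side.

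Take the least $s$ with $2^s\ge m^2$, and cut each gap of $T_s$ by a fixed rule into pieces of length $m$ or $m+1$. The resulting set $T$ has dependence range at most $(d+2)3^s\le m^4$.

**2) From symbols to the signal.** Each $t\in T$ carries independent uniform variables $z_t,w_t\in\mathbb F_2$ and $p_t\in\mathbb F_2^2$, and two bits $v_t,v'_t$ defined in step 3. Off $T$ all these are zero. Put
$$y_t=(\mathbf 1_T(t),z_t,w_t,p_t)\in\mathbb F_2^5,\qquad Y_t=(y_t,v_t,v'_t).$$
We call $y$ the *data* and $Z=(\mathbf 1_T,z)$ the *control*.

Assign a word $x_Y\in\{0,1\}^m$ to each of the 64 symbols $Y$ that can occur on $T$. Form a binary sequence $\sigma$ by writing $x_{Y_t}$ from each $t\in T$ onwards, followed by a zero if the gap is $m+1$.

The words can be chosen so that $\sigma_t^{t+m-1}$ differs from $x_Y$ in at least $m/4$ places unless $Y_t=Y$. To see this, choose them at random. There are $O(m)$ comparisons to make. In each of them, every mismatch has probability $1/2$, and every random bit affects at most two places. The bounded differences inequality gives a total failure probability $O(m)e^{-cm}<1$.

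Let $\zeta_t$ be i.i.d. uniform on $[0,1]$. Put $S_t=b$ if $\zeta_t\le(1+\sigma_t)/3$, and $S_t=a$ otherwise. This gives the required bounds on $\mathsf P(S_t=b\mid X_1^{t-1})$.

Choose a bounded function $\psi$ with $\mathsf E(\psi(X_t)\mid\sigma_t)=\sigma_t$. The statistic
$$\sum_{i=0}^{m-1}(2x_Y(i)-1)\big(x_Y(i)-\psi(X_{t+i})\big)$$
has conditional mean equal to the Hamming distance between $x_Y$ and $\sigma_t^{t+m-1}$. Let $\hat Y_t=(\hat y^0_t,\hat v_t,\hat v'_t)$ be a symbol $Y$ for which it is at most $m/8$, and zero if there is none.

Let $B_t^0$ be the event that the statistic would deviate from its mean by at least $m/8$ for some $Y$ and some of the $O(m)$ possible words $\sigma_t^{t+m-1}$. This event depends only on $(\zeta,\eta)$ at times $t,\dots,t+m-1$. Outside it, $\hat Y_t=Y_t$. By Hoeffding's inequality, $\mathsf P(B_t^0)\le e^{-cm}\le1/400$.

**3) The checks.** Let $D=m2^{h-1}$. Call $t\in T$ a *candidate* if the values of $z$ at the last $h$ points of $T$, up to and including $t$, are $1,0,\dots,0$. Call it a *$D$-marker* if, in addition, $[t-D,t)$ contains no candidate.

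The $D$-markers are more than $D$ apart, and markers for different $D$ never coincide. Whether $t$ is a $D$-marker is determined by $Z$ on $[t-2D,t]$. Given $T$ and that $t$ is a candidate, each of the at most $2^{h-1}$ points of $T\cap[t-D,t)$ is a candidate with probability at most $2^{-h}$, because the pattern cannot overlap itself. Hence
$$\frac1{8D}\le\frac{2^{-h-1}}{m+1}\le\mathsf P(t\text{ is a }D\text{-marker})\le\frac1D. \tag{6}$$

A *layer* consists of a length $L$, a table $F:\mathbb F_2^L\to\mathbb F_2$, coefficients $\theta_0,\dots,\theta_{L-1}\in\mathbb F_2^5$, and a set of positions in $T$. Its *check* at position $j$ has window $(j-L,j]$ and value
$$Q_j(y)=F(w_{j-L+1}^j)+\sum_{d=0}^{L-1}\langle\theta_d,y_{j-d}\rangle\in\mathbb F_2 .$$
There are two kinds of layers.

*The key layer.* Take $D_*\in[2m\ln n,4m\ln n)$ of the form $m2^{h-1}$, and put
$$L_*=4D_*,\qquad H=\lceil3m^4\ln n/k_n\rceil .$$
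By (4), $k_n\le\ln n+1$ and $k_n\to\infty$, so $m^4<H\le D_*$ for large $n$. The length is $L_*$. The positions are the points of $T$ of the form $t+sH$, where $t$ is a $D_*$-marker and $1\le s\le D_*/H$. They are at least $H$ apart. At these positions $v'_j=Q_j$.

*The repair layers.* Put $L_0=m^4$ and $L_i=L_{i-1}^\nu$, and let $N$ be the least index with $L_N\ge L_*$. Layer $i=1,\dots,N$ has length $L_i$. Its positions are the $D_i$-markers, where $D_i\in[L_i/L_{i-1}^7,\,2L_i/L_{i-1}^7)$ has the form $m2^{h-1}$. At these positions $v_j=Q_j$.

All remaining $v_t,v'_t$ with $t\in T$ are fresh fair bits. In every layer, whether $j$ is a position is determined by $Z$ on $(j-L,j]$. For fixed tables and coefficients, which we call the *code*, the signal is stationary. We choose all tables and coefficients independently and uniformly, and show that most codes are suitable.

We shall use the following fact twice. Given $Z$, two windows of $w$ of length $L$ at different places coincide with probability at most
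$$2^{-\lfloor L/(m+1)\rfloor}. \tag{7}$$
Indeed, coincidence imposes $w_t=w_{t+\delta}$, with $\delta\ne0$, at all points $t\in T$ of the first window. Taken in a suitable monotone order, each equation contains a new fair bit $w_t$. The same holds if some bits of the second window are replaced by independent copies.

**4) Recovery of the data.** We show that, with probability at least $3/4$ over the code, the following holds for all $i\le N$. There are an estimate $\hat y_t^i$, computed from $X$ on $[t-2L_i,t+2L_i]$, and an event $B_t^i$, determined by $(y,\zeta,\eta)$ on that interval, such that
$$\hat y_t^i=y_t\ \text{ outside }B_t^i,\qquad \mathsf P(B_t^i)\le L_{i+1}^{-2}. \tag{8}$$
Neither the estimation rule nor the event involves the key table.

For $i=0$ this is step 2, since $e^{-cm}\le m^{-8\nu}$. For $i\ge1$ write
$$\ell=L_{i-1},\qquad L=L_i,\qquad G=L/D_i\in(\ell^7/2,\ell^7],\qquad \mathcal J=[t-L,t+L].$$
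A possible data word $y'$ on $\mathcal J$ is *plausible* if it satisfies two conditions:

- it differs from $\hat y^{i-1}$ in at most $\ell^2$ places;
- $Q_j(y')\ne\hat v_j$ for at most $G/100$ of its own $D_i$-markers $j\in[t,t+L)$.

Put $\hat y^i_t=y'_t$ for the first plausible word in a fixed order, and zero if there is none. Let $\mathcal M$ be the set of true $D_i$-markers in $[t,t+L)$, so that $|\mathcal M|\le G+1$. Define $B_t^i$ as the union of the following events:

- (a) $B_s^{i-1}$ occurs for more than $\ell^2$ points $s\in\mathcal J$;
- (b) $|\mathcal M|<G/10$;
- (c) $B_j^0$ occurs for more than $G/100$ points $j\in\mathcal M$;
- (d) $|\mathcal M|\ge G/10$, and some $y'$ within Hamming distance $2\ell^2$ of $y$, with $y'_t\ne y_t$, has $Q_j(y')\ne Q_j(y)$ for fewer than $G/30$ points $j\in\mathcal M$.

Outside $B^i_t$ the true word is plausible. Suppose that $y'$ is plausible and $y'_t\ne y_t$. Then $y'$ is within distance $2\ell^2$ of $y$, and each changed place destroys at most two true markers. So $y'$ has at least $G/30-G/100-4\ell^2>G/100$ disagreements with $\hat v$, a contradiction. Thus $\hat y_t^i=y_t$.

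It remains to bound the four probabilities.

In (a), at least $\ell/6$ of the points $s$ are more than $5\ell$ apart, and the corresponding events are independent. By induction, the probability is at most $((2L+1)L^{-2})^{\ell/6}\le e^{-\ell}$.

For (b), take $\lfloor G\rfloor$ consecutive intervals of length $D_i$ in $[t,t+L)$. By (6), each contains a marker with probability at least $1/8$. These events are independent along every fourth interval. Hoeffding's inequality gives the bound $4e^{-cG}\le e^{-\ell}$.

In (c), given $Z$, the events $B_j^0$ are independent and have probability at most $1/400$. The same bound follows.

For (d), fix $y$, $y'$ and the table, and let the coefficients be random. Each sum $Q_j(y)+Q_j(y')$, $j\in\mathcal M$, is a fair bit, because its window contains $t$. It involves at most $2\ell^2$ coefficients, and each coefficient enters at most $2\ell^2$ of these sums. The expected number of nonzero sums is at least $G/20$. By the bounded differences inequality, there are fewer than $G/30$ with probability at most
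$$\exp\Big(-\frac{2(G/60)^2}{4\ell^4(G+1)}\Big)\le e^{-c\ell^3}.$$
There are at most $(32(2L+1))^{2\ell^2}$ words $y'$. Hence the probability of (d), averaged over the code, is at most $e^{-2\ell}$. By Markov's inequality it is at most $e^{-\ell}$, except for a set of codes of probability $e^{-\ell}$.

These exceptional sets have total probability at most $1/4$ over all layers. Outside them, $\mathsf P(B_t^i)\le4e^{-\ell}\le\ell^{-2\nu^2}=L_{i+1}^{-2}$. This proves (8).

**5) Strong mixing.** Throughout this step $k\ge k_0$, where $k_0\ge m^4$ is large and depends on $m$ and $\varphi$, but not on $n$. Put $\rho=\lceil40m\varphi(3k)\rceil$.

A check of length $L$ at position $j$ is *crossing* if $1\le j<L$. Its *depth* is then $\min(j,L-j)$. A crossing check is *long* if its window contains $-k$. The depth of a set $\xi$ of crossing checks is the largest depth of its members, and $Q_\xi$ is the sum of their values.

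*Counting the checks.* Let $\Omega$ be the event that, for every $r\ge\rho$, no repair layer with $D_i>e^r$ has a crossing check of depth at most $r$. It is determined by $Z$, and (6) gives
$$\mathsf P(\Omega^c)\le\sum_{r\ge\rho}4re^{-r}\le e^{-\varphi(3k)}. \tag{9}$$

At most $\ln r$ repair layers have $D_i\le e^r$, since $\ln D_i\ge\nu^i$. In one layer, the positions of depth at most $r$ lie in two intervals of length $\min(r,L_i)$. As $D_i\ge L_i^{1-1/(2\gamma)}$, there are at most $4r^{1/(2\gamma)}$ of them. Thus on $\Omega$, for $r\ge\rho$, the total number of crossing checks of depth at most $r$ is at most
$$4r^{1/(2\gamma)}\ln r+2(r/H+1)\le r/(40m). \tag{10}$$

Let $\Xi$ be the family of all sets of crossing checks of depth at most $\rho$ that can occur on $\Omega$. Here a check is specified by its layer and position. Since $\rho=O(k^\gamma)$, the repair part of such a set can be chosen in at most
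$$(1+2\rho\ln\rho)^{4\rho^{1/(2\gamma)}\ln\rho}=2^{o(k)}$$
ways. The key part comes from at most five $D_*$-markers and lies in two intervals of length $\rho'=\min(\rho,L_*)$. It is therefore covered by ten arithmetic progressions of difference $H$, each inside one of these intervals. So it can be chosen in at most $(\rho\,2^{\rho'/H+1})^{10}$ ways.

We claim that $\rho'/H\le k/(100m)$. If $3k\ge k_n$, then $L_*/H\le16k/m^3$. If $3k<k_n$, then by (4)
$$\frac{\varphi(3k)}{3k}\le\frac{\varphi(k_n-1)}{k_n-1}\le\frac{2\ln n}{k_n},$$
so $\rho/H\le82k/m^3$. The claim follows because $m$ is large. Hence, uniformly in $n$,
$$|\Xi|\le2^{k/(10m)+o(k)} .$$

*Sets of small depth.* The interval $(-k,0]$ contains at least $l=\lfloor k/(m+1)\rfloor$ points of $T$. Its last $l$ points have at most $(m+1)2^l$ possible configurations. Fix one of them, and fix $\xi\in\Xi$ containing a long check.

In the layer of that check, let $j$ be the smallest position belonging to $\xi$. The check at $j$ is also long. The coefficient of $y_t$ in the linear part of $Q_\xi$ contains $\theta_{j-t}$, and its other terms from this layer have larger indices. By this triangular structure, the coefficients of $p_t$ at the $l$ points are independent and uniform in $\mathbb F_2^2$. They all vanish with probability $4^{-l}$.

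Therefore, except for a set of codes of probability at most $|\Xi|(m+1)2^{-l}\le2^{-k/(4m)}$, the following property holds.

**(M)** On $\Omega$, for every $\xi$ of depth at most $\rho$ that contains a long check, some $p_t$ with $t\in T\cap(-k,0]$ has a nonzero coefficient in $Q_\xi$.

*Sets of large depth.* Fix $Z$ in $\Omega$ and a set $\xi$ of depth $r>\rho$. Let $\chi(w_-,w_+)$ be $-1$ raised to the sum of the table terms in $Q_\xi$, where $w_-=w_{\le0}$ and $w_+=w_{\ge1}$. Two applications of the Cauchy–Schwarz inequality give, for any functions $f_1,g_1$ bounded by 1,
$$|\mathsf E(f_1(w_-)g_1(w_+)\chi\mid Z)|^4\le b_\xi, \tag{11}$$
where, with a conditionally independent copy $\tilde w$ of $w$,
$$b_\xi=\mathsf E\big(\chi(w_-,w_+)\chi(\tilde w_-,w_+)\chi(w_-,\tilde w_+)\chi(\tilde w_-,\tilde w_+)\mid Z\big).$$

Average this fourfold product over the tables. The result is zero unless the table argument of a deepest check, evaluated at $(w_-,w_+)$, equals another argument of the same table in the product. By (10) there are fewer than $4r$ other arguments.

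Each equality has probability at most $2^{-\lfloor r/(m+1)\rfloor}$. For the same position, this holds because the window contains at least $\lfloor r/(m+1)\rfloor$ points of $T$ on each side of the origin. For another position it follows from (7). So the average of $b_\xi$ over the code is at most $2^{-r/(2m)}$, and that of $b_\xi^{1/4}$ is at most $2^{-r/(8m)}$.

For a fixed code put
$$\Delta_k=\mathsf E\Big(\mathbf 1_\Omega\sum_{\xi:\ \mathrm{depth}>\rho}b_\xi^{1/4}\Big).$$
By (10), its average over the code is at most
$$\sum_{r>\rho}2^{r/(40m)-r/(8m)}\le e^{-2\varphi(3k)} .$$
Thus $\Delta_k\le e^{-\varphi(3k)}$, except for a set of codes of probability at most $e^{-3k}$. For $k_0$ large, with probability at least $3/4$ over the code, this bound and (M) hold for all $k\ge k_0$. Fix such a code.

*The covariance.* Let $f$ and $g$ be $[0,1]$-valued functions of $Y_{\le-2k}$ and $Y_{\ge1}$, respectively. Given $Z$, expand $g$ in characters of the values of the finitely many crossing checks:
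$$g=\sum_\xi g_\xi\,(-1)^{Q_\xi},\qquad |g_\xi|\le1 .$$
Here $g_\xi$ depends only on data and fresh bits at times $\ge1$. Since checks look backwards, $f$ depends only on data and fresh bits at times $\le-2k$.

The terms without a long check add up to a function $\bar g\in[0,1]$. It is the average of $g$ when the long checks are replaced by fresh bits. Every other check at a position $\ge1$ has its window in $(-k,\infty)$, and its presence is determined by $Z$ in that window. Consequently:

- $f$ and $\bar g$ are independent given $Z$;
- $\mathsf E(\bar g\mid Z)$ depends only on $Z_{>-k}$;
- $\mathsf E(f\mid Z)$ depends only on $Z_{\le-2k}$.

Since $Z$ is $m^4$-dependent, $\mathsf Ef\bar g=\mathsf Ef\,\mathsf E\bar g$.

Now consider $\mathsf E(fg_\xi(-1)^{Q_\xi}\mid Z)$ on $\Omega$, for a set $\xi$ containing a long check. If the depth of $\xi$ is at most $\rho$, integration over the variable $p_t$ given by (M) shows that this term is zero. Otherwise, condition also on $p$ and the fresh bits. The sign given by the linear part of $Q_\xi$ splits into a function of $w_-$ times a function of $w_+$. So (11) bounds the term in absolute value by $b_\xi^{1/4}$. Together with (9), this gives
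$$|\mathsf Efg-\mathsf Ef\,\mathsf E\bar g|\le\mathsf P(\Omega^c)+\Delta_k\le2e^{-\varphi(3k)} .$$
Using this also with $f=1$, we obtain $|\mathrm{Cov}(f,g)|\le4e^{-\varphi(3k)}$.

The value $S_t$ is a function of $Y_{t-m}^t$ and $\zeta_t$. Hence $\alpha(2k+m+1)\le4e^{-\varphi(3k)}$. Taking $k=\lceil j/3\rceil$ gives $\alpha(j)\le4e^{-\varphi(j)}$ for all $j\ge3k_0$. The mixing bound therefore holds at every lag with $A_0=4e^{\varphi(3k_0)}$.

**6) Information.** The conclusions of steps 4 and 5 hold together for at least half of the codes. By Fubini's theorem, we can fix all of the code except the key table $F$ so that they hold for a set $\mathcal F$ containing at least half of the key tables. The required family is indexed by $\mathcal F$.

Let $q$ be the probability that a given time is a key position. By (6) and $m^4<H\le D_*$,
$$q\ge\frac{\lfloor D_*/H\rfloor}{8D_*(m+1)}\ge\frac1{32mH}.$$

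For each $j$ with $3L_N<j\le n-2L_N$, compute $\hat y^N$ on $(j-L_*,j]$ from $X_1^n$. If the decoded word shows that $j$ is a key position, guess that $F$ takes the value $\hat v'_j$ at the decoded window of $w$. Discard all guesses whose argument occurs more than once. Let $N_+$ and $N_-$ be the numbers of remaining right and wrong guesses.

We have $L_N\le L_*^\nu=o(n)$. By (8), the expected number of wrongly decoded windows is at most $nL_*^{1-2\nu}=o(nq)$. Each of them causes the loss of at most one other right guess whose true argument is unique. By (7), the expected number of repeated true arguments is at most $n^22^{-\lfloor L_*/(m+1)\rfloor}\le1$. Finally, $B_j^0$ is independent of $Z$. Hence, uniformly in $F\in\mathcal F$,
$$\mathsf EN_+\ge\big(\tfrac{399}{400}-o(1)\big)nq,\qquad \mathsf EN_-\le\big(\tfrac1{400}+o(1)\big)nq .$$

For fixed guesses at distinct arguments and a uniform table, $(3/2)^{N_+}(1/2)^{N_-}$ has mean 1. For a table uniform on $\mathcal F$, its mean is therefore at most 2. The variational formula for KL, applied to the joint law of $(F,X_1^n)$ and the product of its marginals, gives for large $n$
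$$I(F;X_1^n)\ge\mathsf EN_+\ln\tfrac32-\mathsf EN_-\ln2-\ln2\ge\frac{nq}4\ge\frac{nk_n}{512\,m^5\ln n}.\qquad\square$$

### Proof of Theorem 2

For large $n$, every signal in the class has $\ln(1/\alpha(k_n))\ge\ln n-\ln A\ge\frac12\ln n$. Theorem 1 with $k=k_n$ gives the upper bound.

For the lower bound, let $F$ be as in Lemma 3 and put
$$\pi_t^F=\mathsf P(S_t=b\mid X_1^{t-1},F),\qquad \pi_t=\mathsf E(\pi_t^F\mid X_1^{t-1}).$$
Both lie in $[1/3,2/3]$. The chain rule, data processing and the inequality $\mathrm{KL}\le\chi^2$ give
$$I(F;X_1^n)\le\sum_{t=1}^n\mathsf E\frac{(\pi_t^F-\pi_t)^2}{\pi_t(1-\pi_t)}\le\frac92\sum_{t=1}^n\mathsf E(\pi_t^F-\pi_t)^2 .$$

Let $f_\pi=\pi K_b+(1-\pi)K_a$. When the signal equals $b$ with probability $\pi$ and $a$ otherwise, the least mean squared error from one observation is
$$V(\pi)=(b-a)^2\int\frac{\pi(1-\pi)K_aK_b}{f_\pi}\,dx .$$
On $[1/3,2/3]$,
$$V''(\pi)=-2(b-a)^2\int\frac{K_a^2K_b^2}{f_\pi^3}\,dx\le-2c_0,$$
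where $c_0>0$ depends only on $a,b,\kappa$.

Averaged over $F$, the error of any filter at time $t$ is at least $\mathsf EV(\pi_t)$, while that of the optimal filter is $\mathsf EV(\pi_t^F)$. By strong concavity, the difference is at least $c_0\,\mathsf E(\pi_t^F-\pi_t)^2$. Therefore
$$\mathcal R_n(Ae^{-\varphi})\ge\frac{2c_0}{9n}I(F;X_1^n)\ge\frac{2c_0c_\gamma}9\cdot\frac{k_n}{\ln n}.\qquad\square$$

### Proof of Theorem 3

By Theorem 1, $\limsup_n\mathcal R_n(Au)\le Ck/\ln(1/(Au_k))$ for every $k$ with $Au_k<1$. If $\liminf u_k^{1/k}=0$, the right-hand side tends to zero along a subsequence of $k$.

If $\liminf u_k^{1/k}>0$, then, since all $u_k$ are positive, there is $c\ge1$ with $u_k\ge e^{-ck}$ for all $k$. Theorem 2 with $\varphi(k)=ck$ gives $\liminf_n\mathcal R_n(A_0u)\ge c'_1/c>0$.

The last assertion follows from the second bound in (3), on letting first $n$ and then $k$ tend to infinity. □
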